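\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem*{openqs}{Open Questions}
\newcommand{\C}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\comp}[1]{\sigma_\epsilon(A){\restriction}_{#1}}

\title[The Roundness of Pseudospectra]{Sharp Bounds for the Roundness of the
Pseudospectra of Matrices and Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
As $\epsilon\to0$, the component of the $\epsilon$-pseudospectrum of
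$A\in\C^{N\times N}$ around an eigenvalue $\lambda$ approaches a disk. We ask
how round it can be. Suppose that $\lambda$ has a single Jordan block, of size
$n$, and that its spectral projection is not orthogonal. We prove that for small
$\epsilon$ the ratio of the outer to the inner radius is at least
$1+c\,\epsilon^{(N+n-2)/n}$ with $c>0$, and that the exponent is optimal for all
$n<N$. Moreover, the component is an exact disk about $\lambda$ for at most
$N^2$ values of $\epsilon$. We also show that for a non-derogatory matrix, the
polynomial defining the pseudospectra factors only when the matrix is an
orthogonal direct sum. We give further results for eigenvalues of index at most
two, for bidiagonal matrices, and for bounded operators.
\end{abstract}

\maketitle

\section{Introduction}

Pseudospectra record how far the eigenvalues of a matrix can move under
perturbations of a given size; the standard reference is \cite{TE}. For small
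$\epsilon$, the $\epsilon$-pseudospectrum is close to a union of disks. Gong,
Meyerson, Meza, Stoiciu, and Ward \cite{GMMSW} describe these disks for every
matrix, and for $2\times2$ matrices they find a dichotomy. If there is only one
eigenvalue, the disk is perfect. If there are two and the matrix is not normal,
the disks are never perfect, and the ratio of the outer to the inner radius
exceeds $1$ by a term of order $\epsilon$.

In this paper we ask what becomes of this dichotomy in larger dimensions. Each
of the other eigenvalues distorts the disk around $\lambda$, and these
distortions can cancel one another. To what order can they cancel, and can they
cancel completely? When $\lambda$ has a single Jordan block and its spectral
projection is not orthogonal, we find the largest possible order of
cancellation, together with a sharp constant. In particular, the cancellation is
never complete. With two Jordan blocks it can be.

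Section~\ref{sec:ps} fixes notation and recalls earlier results.
Section~\ref{sec:small} treats eigenvalues whose Jordan blocks have size at most
two, where we can work at fixed values of $\epsilon$. The sharp asymptotic bound
is Theorem~\ref{thm:main} in Section~\ref{sec:main}. In Section~\ref{sec:split}
we relate factorizations of the polynomial $\det((w-A^*)(z-A)-t)$ to orthogonal
decompositions of $A$ (Theorem~\ref{thm:split}). We use this to characterize
when the small components around an eigenvalue of geometric multiplicity one are
perfect disks (Theorem~\ref{thm:perfect}). We also deduce that the small
components around any one eigenvalue of a non-derogatory, unitarily irreducible
matrix determine its whole spectrum (Corollary~\ref{cor:determine}).

In Section~\ref{sec:bidiag} we show that if a bidiagonal matrix has nonzero
superdiagonal entries and a non-constant diagonal, then no pseudospectral
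boundary contains a circular arc. We also find the matrices similar to a Jordan
block of size at most four whose pseudospectra are all disks.
Section~\ref{sec:op} concerns operators on Hilbert space, where the answer
depends on whether $\lambda$ is surrounded by the rest of the spectrum.

\section{Pseudospectra}\label{sec:ps}

\subsection{Definitions and Notation}

Let $A\in\C^{N\times N}$. We write $R(z)=(z-A)^{-1}$, $\chi_A(z)=\det(z-A)$, and
$s_1(z)\le\dots\le s_N(z)$ for the singular values of $z-A$. The operator norm
is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. For a polynomial $p$ we
put $\bar p(w)=\overline{p(\bar w)}$. The $\epsilon$-pseudospectrum is
\[
\sigma_\epsilon(A)=\{z: s_1(z)<\epsilon\}
=\sigma(A)\cup\{z:\|R(z)\|>1/\epsilon\}.
\]
The function $s_1$ is $1$-Lipschitz, each component of $\sigma_\epsilon(A)$
contains an eigenvalue, and
$\sigma_\epsilon(A_1\oplus A_2)=\sigma_\epsilon(A_1)\cup\sigma_\epsilon(A_2)$
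\cite[\S2]{TE}.

\begin{defn}
For $\lambda\in\sigma(A)$, let $\comp{\lambda}$ be the component of
$\sigma_\epsilon(A)$ containing $\lambda$. Let $\rmax$ and $\rmin$ be the
largest and smallest distances from $\lambda$ to its boundary. We call the
component a \emph{perfect disk} if $\rmax=\rmin$, that is, if it is a disk
centered at $\lambda$.
\end{defn}

The \emph{index} $n$ of $\lambda$ is the size of its largest Jordan block. We
denote the spectral projection of $\lambda$ by $P$ and set
\[
C=\|(A-\lambda)^{n-1}P\|.
\]
Every projection is unitarily similar to a block matrix
$\left(\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right)$, so
\begin{equation}\label{eq:proj}
\|P\|_F^2\ge\Tr P,\quad\text{with equality if and only if $P$ is orthogonal.}
\end{equation}
A matrix is \emph{non-derogatory} if each eigenvalue has geometric multiplicity
one. It is \emph{unitarily irreducible} if it is not unitarily similar to a
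direct sum of two smaller matrices. In proofs about a single eigenvalue we
translate $A$ so that $\lambda=0$.

\subsection{Asymptotic Disks}

The following first order description is \cite[Thm.~4.2]{GMMSW}; see also Karow
\cite{Karow} and Burke, Lewis, and Overton \cite{BLOgrowth}.

\begin{thm}
As $\epsilon\to0$, both $\rmin$ and $\rmax$ equal $(1+o(1))(C\epsilon)^{1/n}$.
\end{thm}

Burke, Lewis, and Overton \cite{BLOconvex} proved that the small components of a
non-derogatory matrix are convex, and Lui \cite{Lui} gave asymptotic expansions
for the sizes of components. The closest predecessor of our results is the
analysis of $2\times2$ matrices in \cite[Props.~3.1 and 3.3]{GMMSW}.

\begin{thm}\label{thm:2x2}
Let $A\in\C^{2\times2}$. If $A$ is not diagonalizable, then
$\sigma_\epsilon(A)=B(\lambda,\sqrt{C\epsilon+\epsilon^2})$. If $A$ has distinct
eigenvalues $\lambda,\mu$ whose eigenvectors make an angle $\theta$, then
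\[
\frac{\rmax}{\rmin}=1+\frac{2\cos\theta\cot\theta}{|\lambda-\mu|}\,\epsilon
+O(\epsilon^2).
\]
\end{thm}

\subsection{The Pseudospectral Polynomial}

Define
\[
F_A(z,w,t)=\det\bigl((w-A^*)(z-A)-t\bigr),\quad\text{so that}\quad
F_A(z,\bar z,t)=\prod_{j=1}^N\bigl(s_j(z)^2-t\bigr).
\]
Factoring out $(w-A^*)(z-A)$ gives
\begin{equation}\label{eq:F}
F_A(z,w,t)=\chi_A(z)\,\bar\chi_A(w)\det\bigl(I-tR(z)R(\bar w)^*\bigr),
\end{equation}
and therefore
\begin{equation}\label{eq:trace}
\Tr\bigl(R(z)R(\bar w)^*\bigr)=-\frac{\partial_tF_A(z,w,0)}{F_A(z,w,0)}.
\end{equation}
We will use freely that a polynomial or convergent power series in $(z,w)$ is
determined by its values on an open piece of $\{w=\bar z\}$.

Boulton and Lancaster \cite{BL} use this polynomial, and the decomposition of
$A$ into orthogonal summands, to study the singular points of
$\partial\sigma_\epsilon(A)$. Matrices with $F_A=F_B$ have \emph{super-identical
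pseudospectra} in the sense of Fortier Bourque and Ransford \cite{FBR}. The idea
of extracting Frobenius norms from $F_A$, as in \eqref{eq:trace}, also appears
in their work.

The next lemma shows that a component which is a disk must be centered at an
eigenvalue. Its proof is borrowed from the corresponding fact about circular
numerical ranges; see \cite{Wu}.

\begin{lem}\label{lem:circle}
Suppose $\partial\sigma_\epsilon(A)$ contains infinitely many points of the
circle $|z|=r$. Then the Laurent polynomial $F_A(z,r^2/z,\epsilon^2)$ vanishes
identically, and $0\in\sigma(A)$.
\end{lem}

\begin{proof}
The Laurent polynomial vanishes at each of these points, and its coefficient of
$z^N$ is $\det(-A^*)$.
\end{proof}

\begin{lem}\label{lem:normal}
We always have $\rmin\ge\epsilon$. If $\rmax=\epsilon$ for some $\epsilon$, then
$\lambda$ has index one and $P$ is orthogonal.
\end{lem}

\begin{proof}
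The first claim holds because $s_1(z)\le|z|$. If $\rmax=\epsilon$, then
$s_1(z)=|z|$ for $|z|=\epsilon$. Every unit vector $v\in\ker A$ then minimizes
$\|(z-A)v\|$, so $(z-A)^*(z-A)v=|z|^2v$. This says that $A^*v=0$. Thus $\ker A$
is orthogonal to the range of $A$, which gives both conclusions.
\end{proof}

\section{Eigenvalues of Index One and Two}\label{sec:small}

In this section the geometric multiplicity of $\lambda$ is arbitrary.

\subsection{Index One}

\begin{prop}\label{prop:one}
Let $\lambda$ have index one and multiplicity $g$, and let
$\mu_1,\dots,\mu_{N-g}$ be the other eigenvalues, repeated according to
algebraic multiplicity. For every $\epsilon>0$, with $r=\rmax$,
\[
1-\frac{\rmin}{\rmax}\ \ge\ \frac12\Bigl(1-\frac{\epsilon^2}{r^2}\Bigr)^{g}\,
\prod_{j=1}^{N-g}\frac{r\,|\mu_j-\lambda|}{(r+\|A-\lambda\|)^2}.
\]
In particular, if $\comp{\lambda}$ is a perfect disk for one value of
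$\epsilon$, then its radius is $\epsilon$ and $P$ is orthogonal.
\end{prop}

\begin{proof}
Put $w=r^2/z$ and let $z\to\infty$. Then $R(z)R(\bar w)^*\to r^{-2}P^*$. By
\eqref{eq:F}, the coefficient of $z^{N-g}$ in $F_A(z,r^2/z,\epsilon^2)$ is
therefore $(r^2-\epsilon^2)^g\prod_j(-\bar\mu_j)$. By Cauchy's estimate there is
a point $z$ with $|z|=r$ and
\begin{equation}\label{eq:cauchy}
\prod_{j=1}^N|s_j(z)^2-\epsilon^2|\ \ge\
(r^2-\epsilon^2)^g\,r^{N-g}\prod_j|\mu_j|.
\end{equation}
The segment $[0,z]$ meets the boundary of the component at a point within
distance $\rmax-\rmin$ of $z$, so $|s_1(z)-\epsilon|\le\rmax-\rmin$. Since $z-A$
acts as $z$ on $\ker A$, we have $s_j(z)\le r$ for $j\le g$. Also
$\epsilon\le r$ and $s_N(z)\le r+\|A\|$. Hence the left side of
\eqref{eq:cauchy} is at most
\[
2r(\rmax-\rmin)\,r^{2g-2}\,(r+\|A\|)^{2(N-g)}.
\]
This proves the inequality. The last statement follows from
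Lemma~\ref{lem:normal}.
\end{proof}

\subsection{Index Two}

Here the first part of Theorem~\ref{thm:2x2} has a converse in every dimension.

\begin{prop}\label{prop:two}
Let $\lambda$ have index two, with $\ell$ Jordan blocks of size two. Suppose
that, for $\ell+1$ values of $\epsilon$, the component $\comp{\lambda}$ is a
perfect disk containing no other eigenvalue. Then
$\left(\begin{smallmatrix}\lambda&C\\0&\lambda\end{smallmatrix}\right)$ is an
orthogonal direct summand of $A$, and
$\comp{\lambda}=B(\lambda,\sqrt{C\epsilon+\epsilon^2})$ for all small
$\epsilon$.
\end{prop}

\begin{proof}
Let $D=AP$ and $f(\zeta)=\zeta AR(\zeta)$. This rational function is holomorphic
at $0$ and at $\infty$, with $f(0)=D$ and $f(\infty)=A$.

For $|z|=r>\epsilon$, put $x=r^2-\epsilon^2$ and $\zeta=xz/r^2$. Expanding both
sides shows that
\[
(z-A)^*(z-A)-\epsilon^2=\frac{r^2}{x}(\zeta-A)^*(\zeta-A)
-\frac{\epsilon^2}{x}A^*A.
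\]
If $\zeta\notin\sigma(A)$, the right side is positive semidefinite and singular
exactly when $\|AR(\zeta)\|=r/\epsilon$. Since $|\zeta|=x/r$, we obtain
\begin{equation}\label{eq:transfer}
s_1(z)=\epsilon\iff\|f(\zeta)\|=x/\epsilon.
\end{equation}

Consider one of the given disks. Its radius $r$ exceeds $\epsilon$ by
Lemma~\ref{lem:normal}. Put $c=x/\epsilon$ and $\delta=x/r<r$. By
\eqref{eq:transfer}, $\|f\|=c$ on the circle $|\zeta|=\delta$. The rational
function $\det\bigl(f(\zeta)f(\delta^2/\bar\zeta)^*-c^2\bigr)$ vanishes on this
circle, hence identically. Letting $\zeta\to0$, we see that $c^2$ is a nonzero
eigenvalue of $DA^*$.

This matrix has rank at most $\ell$, so two of the disks give the same $c$. They
give different values of $\delta$, because $\delta^2=c^2\epsilon/(c+\epsilon)$.
The subharmonic function $\|f\|$ thus equals $c$ on two concentric circles. By
the maximum principle it is constant inside the larger one, and $c=\|D\|=C$. The
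formula for small $\epsilon$ now follows from \eqref{eq:transfer}.

Choose unit vectors with $Dv=Cu$ and $D^*u=Cv$. The function $u^*f(\zeta)v$ has
a local maximum of its modulus at $0$, so it is identically $C$. Hence
$f(\zeta)v=Cu$ and $u^*f(\zeta)=Cv^*$ near $0$, and therefore everywhere. At
$\zeta=\infty$ we get $Av=Cu$ and $A^*u=Cv$. Since $AD=DA=0$, we also have
$Au=0$ and $A^*v=0$, and so $Cv^*u=v^*Av=0$. The span of $u$ and $v$ is the
required reducing subspace.
\end{proof}

When $\ell=1$, two disks are needed.

\begin{eg}\label{eg:one}
Let
\[
A=\begin{pmatrix}0&1&-2\\0&0&3\\0&0&2\end{pmatrix},\qquad
\epsilon=\frac3{20},\qquad x=|z|^2-\epsilon^2.
\]
The spectral projection of $0$ is not orthogonal. The leading principal minors
of $(z-A)^*(z-A)-\epsilon^2$ are $x$, $x^2-\epsilon^2$, and
\[
\bigl(x-\tfrac3{10}\bigr)
\Bigl(x^2+\tfrac{43}{10}x+\tfrac{39}{40}-4\bigl(x+\tfrac3{10}\bigr)\re z\Bigr).
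\]
For $|z|\le3/5$ the second factor is at least $x^2+1.9x+0.255>0$. In this
region, then, $s_1(z)<\epsilon$ exactly when $x<3/10$. So $\comp{0}$ is the
perfect disk of radius $\sqrt{129}/20<3/5$.
\end{eg}

\section{Sharp Roundness Theorem}\label{sec:main}

We now allow $\lambda$ to have any index $n$, but assume that it has geometric
multiplicity one.

\begin{thm}\label{thm:main}
Let $\lambda$ be an eigenvalue of $A$ with a single Jordan block, of size $n$.
Write the minimal polynomial of $A$ as $(z-\lambda)^np(z)$, and suppose that
$m=\deg p\ge1$. Then the following limit exists in $[0,\infty]$, and
\begin{equation}\label{eq:main}
\lim_{\epsilon\to0}\ \frac{\rmax/\rmin-1}{(C\epsilon)^{(2n+m-2)/n}}\ \ge\
\frac{2\,(\|P\|_F^2-n)}{n\,C^2\,|p(\lambda)|}.
\end{equation}
For all $n,m\ge1$ and every prescribed value of $\|P\|_F^2>n$, equality holds
for some matrix of size $n+m$.
\end{thm}

By \eqref{eq:proj}, the right side is positive unless $P$ is orthogonal. Since
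$n+m\le N$, a non-orthogonal projection forces
$\rmax/\rmin\ge1+c\,\epsilon^{(N+n-2)/n}$ for some $c>0$ and all small
$\epsilon$, and this exponent cannot be lowered.

The proof rests on a power series for the resolvent norm, some of whose
coefficients can be read off from rational functions. For later use, we prove
the next two lemmas for a bounded operator $A$ on a Hilbert space. We assume
that $0$ is an isolated point of $\sigma(A)$, that its spectral projection $P$
has finite rank $n$, and that $\dim\ker A=1$. Set
\[
D_j=A^jP,\qquad \varphi_j(z)=z^{j+1}\Tr\bigl(R(z)D_j^*\bigr),\qquad
0\le j\le n-1.
\]

\begin{lem}\label{lem:series}
There is a convergent power series $\Phi(z,w)=\sum_{a,b\ge0}c_{ab}z^aw^b$ such
that $\Phi(z,\bar z)=|z|^{2n}\|R(z)\|^2$ for small $z\neq0$. It satisfies
$c_{00}=C^2$, $c_{ba}=\overline{c_{ab}}$, and
\begin{equation}\label{eq:rows}
\varphi_j(z)=\sum_{a\ge0}c_{ab}\,z^{a-b}\qquad\text{for } b=n-1-j,\quad
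0\le j\le n-1.
\end{equation}
\end{lem}

\begin{proof}
Let $T(z,w)=(w-A^*)(z-A)$. As $A$ has closed range and a one-dimensional kernel,
$0$ is an isolated simple eigenvalue of $T(0,0)=A^*A$. For $(z,w)$ near the
origin, $T$ therefore has a single eigenvalue $\tau(z,w)$ near $0$, with a rank
one spectral projection $\Pi(z,w)$, and both are holomorphic. For $zw\ne0$,
\[
R(z)R(\bar w)^*=T^{-1}=\Pi/\tau+Y,
\]
where $Y$ is bounded near the origin. Moreover $\tau(z,\bar z)=\|R(z)\|^{-2}$.

Write $R=R_0+S$, where $R_0(z)=\sum_jD_jz^{-j-1}$ and $S$ is holomorphic at $0$.
The operator
\[
K=R(z)R_0(\bar w)^*+R_0(z)S(\bar w)^*
\]
has rank at most $2n$, and $K-\Pi/\tau=Y-S(z)S(\bar w)^*$. This difference is
bounded and has rank at most $2n+1$. Hence $h=\Tr K-1/\tau$ is bounded and
holomorphic off $\{zw=0\}$, and it extends holomorphically to a neighborhood of
the origin. Consequently
\[
\Phi:=\frac{(zw)^n}{\tau}=\sum_{j=0}^{n-1}w^{n-1-j}z^n\Tr\bigl(R(z)D_j^*\bigr)
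+w^nz^n\Bigl(\Tr\bigl(R_0(z)S(\bar w)^*\bigr)-h\Bigr)
\]
is holomorphic near the origin and satisfies \eqref{eq:rows}. Finally,
$\Phi(z,\bar z)$ is real and tends to $\|D_{n-1}\|^2=C^2$.
\end{proof}

\begin{lem}\label{lem:radii}
Let $k\ge1$, and suppose that $c_{ab}=0$ whenever $a\ne b$ and $a+b<k$. Put
\[
q(\theta)=\sum_{a+b=k,\ a\ne b}c_{ab}\,e^{i(a-b)\theta},\qquad
\osc q=\max q-\min q.
\]
Then, as $\epsilon\to0$,
\[
\frac{\rmax}{\rmin}=1+\Bigl(\frac{\osc q}{2nC^2}+o(1)\Bigr)(C\epsilon)^{k/n}.
\]
\end{lem}

Note that $\osc q>0$ as soon as one coefficient of $q$ is nonzero.

\begin{proof}
For $z=re^{i\theta}$ we have $-\log\|R(z)\|=n\log r-\frac12\log\Phi(z,\bar z)$.
The derivative of this function with respect to $\log r$ is $n+O(r)$. So for
small $\epsilon$ the component is $\{re^{i\theta}:r<r_\epsilon(\theta)\}$, where
$r_\epsilon(\theta)$ is the unique small solution of
$\|R(re^{i\theta})\|=1/\epsilon$. Also $r_\epsilon(\theta)\sim(C\epsilon)^{1/n}$
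uniformly in $\theta$.

By hypothesis $\Phi(z,\bar z)=\Phi_0(r)+r^kq(\theta)+O(r^{k+1})$, where
$\Phi_0(r)=\sum c_{aa}r^{2a}$. With $\psi(r)=n\log r-\frac12\log\Phi_0(r)$, we
get, uniformly in $\theta$,
\[
\psi(r_\epsilon(\theta))=\log\epsilon
+\frac{q(\theta)+o(1)}{2C^2}\,(C\epsilon)^{k/n}.
\]
Since $\psi$ is increasing near $0$, the oscillation of the left side is
$\psi(\rmax)-\psi(\rmin)=(n+o(1))\log(\rmax/\rmin)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=2n+m-2$.

\textbf{Lower Bound:} If $c_{ab}\ne0$ for some $a\ne b$ with $a+b<k$, then
Lemma~\ref{lem:radii}, applied in the least such degree, shows that the limit is
$\infty$. So assume that there is no such coefficient. The limit is then
$\osc q/(2nC^2)$, with $q$ as in that lemma.

For $b=n-1-j$ we have $k-2b=m+2j$, so \eqref{eq:rows} gives
\[
\varphi_j(z)=c_{bb}+O(z^{m+2j})\qquad(z\to0).
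\]
The function $p(z)R(z)$ has no finite pole other than $0$, and
$\varphi_j(z)=O(z^j)$ at infinity. Therefore $p\cdot(\varphi_j-c_{bb})$ is a
polynomial of degree at most $m+j$ which vanishes to order at least $m+2j$ at
$0$.

For $j\ge1$ this polynomial is zero. Hence $c_{ab}=0$ whenever $b<n-1$ and
$a\ne b$, and so $q$ has degree at most $m$. For $j=0$ the polynomial is a
multiple of $z^m$. The constant term of $\varphi_0$ at $0$ is $\Tr(PP^*)$, while
$\varphi_0(\infty)=\Tr P^*=n$. Thus
\[
\varphi_0(z)=\|P\|_F^2-\bigl(\|P\|_F^2-n\bigr)\frac{z^m}{p(z)}.
\]
The coefficient of $e^{im\theta}$ in $q$ is then
$\gamma=c_{n-1+m,\,n-1}=-(\|P\|_F^2-n)/p(0)$. Averaging $q$ over the translations
by multiples of $2\pi/m$ does not increase its oscillation, and it produces
$2\re(\gamma e^{im\theta})$. So $\osc q\ge4|\gamma|$, which is \eqref{eq:main}.

\textbf{Sharpness:} Let $J$ be the nilpotent $n\times n$ Jordan block. Let $U$
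be the cyclic shift on $\C^m$, given in the standard basis by $Uf_j=f_{j-1}$
with indices modulo $m$. Put $X=\beta e_1f_1^*$ with $\beta>0$, so that $JX=0$,
and define
\begin{equation}\label{eq:extremal}
A=\begin{pmatrix}J&-XU\\0&U\end{pmatrix}
=\begin{pmatrix}I&-X\\0&I\end{pmatrix}
\begin{pmatrix}J&0\\0&U\end{pmatrix}
\begin{pmatrix}I&X\\0&I\end{pmatrix}.
\end{equation}
Then $p(z)=z^m-1$, $D_j=J^j\oplus0$ for $j\ge1$, and
\[
P=\begin{pmatrix}I&X\\0&0\end{pmatrix},\qquad
R(z)=\begin{pmatrix}(z-J)^{-1}&X/z-X(z-U)^{-1}\\0&(z-U)^{-1}\end{pmatrix}.
\]
Since $f_1^*(z-U)^{-1}f_1=z^{m-1}/(z^m-1)$, we find that $\|P\|_F^2=n+\beta^2$
and
\[
\varphi_0(z)=n+\frac{\beta^2}{1-z^m},\qquad\varphi_j(z)=n-j\quad(j\ge1).
\]
Let $\omega=e^{2\pi i/m}$. Conjugation by
$\operatorname{diag}(1,\dots,\omega^{n-1})\oplus
\operatorname{diag}(1,\dots,\omega^{m-1})$ takes $A$ to $\omega A$, so $c_{ab}=0$
unless $m$ divides $a-b$. Thus if $c_{ab}\ne0$ and $a>b$, then $a\ge b+m$, and
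also $b\ge n-1$ by \eqref{eq:rows}. It follows that $a+b\ge k$, with equality
only for $c_{n-1+m,\,n-1}=\beta^2$. Hence $q(\theta)=2\beta^2\cos m\theta$, and
equality holds in \eqref{eq:main}.
\end{proof}

\noindent\textbf{Special Cases:}
\begin{enumerate}
\item $\lambda$ is simple and $A$ is non-derogatory, with $N\ge2$. Here
$C=\|P\|_F$ is the condition number $\kappa$ of $\lambda$, and \eqref{eq:main}
reads
\[
\lim_{\epsilon\to0}\frac{\rmax/\rmin-1}{\epsilon^{N-1}}\ge
\frac{2(\kappa^2-1)\kappa^{N-3}}{|\chi_A'(\lambda)|}.
\]
\item $A\in\C^{2\times2}$ has distinct eigenvalues $\lambda,\mu$. Then
$\kappa=\csc\theta$, and the last bound is $2\cos\theta\cot\theta/|\lambda-\mu|$.
By Theorem~\ref{thm:2x2}, every such matrix gives equality in \eqref{eq:main}.
\end{enumerate}

\section{Splitting Theorem}\label{sec:split}

Clearly $F_{A_1\oplus A_2}=F_{A_1}F_{A_2}$. Converses to statements of this kind
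often fail. For instance, Kippenhahn conjectured that a repeated factor in the
analogous polynomial for the numerical range forces a matrix to be unitarily
reducible, and Laffey \cite{Laffey} found a counterexample. We show that for
$F_A$, any such failure must come from an eigenvalue with several Jordan blocks.

Let $G$ be a non-constant factor of $F_A$ in $\C[z,w,t]$. The leading term of
$F_A$ in $t$ is $(-t)^N$, so we can and will normalize $G$ to have leading term
$(-t)^d$, with $d\ge1$. Then $G(z,\bar z,0)$ is a product of $d$ of the numbers
$s_j(z)^2$. It is therefore real, and asymptotic to $|z|^{2d}$ at infinity. As
$G(z,w,0)$ divides $\chi_A(z)\bar\chi_A(w)$, it follows that
\[
G(z,w,0)=\chi_G(z)\,\bar\chi_G(w)
\]
for a monic divisor $\chi_G$ of $\chi_A$ of degree $d$. Note that
$\chi_{GH}=\chi_G\chi_H$.

\begin{thm}\label{thm:split}
Let $F_A=GH$ with $G$ and $H$ non-constant. Suppose that no eigenvalue of
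geometric multiplicity greater than one is a common zero of $\chi_G$ and
$\chi_H$. Then $A$ is unitarily similar to $A_1\oplus A_2$, where $F_{A_1}=G$,
$F_{A_2}=H$, and $\sigma(A_1)\cap\sigma(A_2)=\emptyset$.

In particular, a non-derogatory matrix $A$ is unitarily irreducible if and only
if $F_A$ is irreducible.
\end{thm}

\begin{proof}
If $\mu$ were a common zero of $\chi_G$ and $\chi_H$, then $t=0$ would be a
multiple root of $F_A(\mu,\bar\mu,t)$. This would give $\dim\ker(\mu-A)\ge2$,
contrary to the hypothesis. So the zeros of $\chi_G$ and of $\chi_H$ partition
$\sigma(A)$. Let $Q$ and $I-Q$ be the corresponding spectral projections. By
\eqref{eq:trace},
\[
\Tr\bigl(R(z)R(\bar w)^*\bigr)
=-\frac{\partial_tG(z,w,0)}{\chi_G(z)\bar\chi_G(w)}
-\frac{\partial_tH(z,w,0)}{\chi_H(z)\bar\chi_H(w)}.
\]
Integrate in $z$ over small circles around the zeros of $\chi_G$, and in $w$
over small circles around the zeros of $\bar\chi_H$. The first term on the right
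is holomorphic inside the $w$-circles and the second inside the $z$-circles, so
both integrate to zero. The left side integrates to $(2\pi i)^2\Tr(Q(I-Q)^*)$.
Hence $\|Q\|_F^2=\Tr Q$, and $Q$ is orthogonal by \eqref{eq:proj}.

Thus $A$ is unitarily similar to $A_1\oplus A_2$ with $\chi_{A_1}=\chi_G$ and
$\chi_{A_2}=\chi_H$. A common non-constant factor $E$ of $G$ and $F_{A_2}$ would
give a common factor $\chi_E$ of $\chi_G$ and $\chi_H$. So $G$ is coprime to
$F_{A_2}$, and likewise $H$ is coprime to $F_{A_1}$. Since $GH=F_{A_1}F_{A_2}$,
we conclude that $G=F_{A_1}$ and $H=F_{A_2}$.
\end{proof}

\subsection{Perfect Disks}

Call a nilpotent matrix $B$ \emph{round} if $F_B$ is a polynomial in $zw$ and
$t$. Equivalently, all singular values of $z-B$ depend only on $|z|$.

\begin{thm}\label{thm:perfect}
Let $\lambda$ be an eigenvalue of $A\in\C^{N\times N}$ of geometric multiplicity
one. The following are equivalent.
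\begin{enumerate}
\item[(a)] $\comp{\lambda}$ is a perfect disk for more than $N^2$ values of
$\epsilon$.
\item[(b)] $\comp{\lambda}$ is a perfect disk for all small $\epsilon$.
\item[(c)] $P$ is orthogonal, and the restriction of $A-\lambda$ to the range of
$P$ is round.
\end{enumerate}
\end{thm}

\begin{proof}
The pseudospectra of a round matrix are connected, rotation invariant, and
contain $0$, so they are disks. This gives (c)$\Rightarrow$(b), and
(b)$\Rightarrow$(a) is clear. Assume (a), and write
\[
F_A(z,w,t)=\sum_{k\ge0}z^kF_k(zw,t)+\sum_{k>0}w^kF_{-k}(zw,t).
\]
Each $F_k(\rho,t)$ has total degree at most $N$, and $F_0\ne0$. By
Lemma~\ref{lem:circle}, a perfect disk of radius $r$ gives a common zero
$(r^2,\epsilon^2)$ of all the $F_k$. If the $F_k$ had no common factor, then a
generic linear combination of them would be coprime to $F_0$, and B\'ezout's
theorem would allow at most $N^2$ common zeros. So they have a non-constant
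common factor $G_0(\rho,t)$, and $G=G_0(zw,t)$ divides $F_A$.

Since $|\chi_G(z)|$ depends only on $|z|$, the polynomial $\chi_G$ is a power of
$z$. If $G=F_A$, then $A$ itself is round. Otherwise Theorem~\ref{thm:split}
applies. It shows that $A$ is unitarily similar to $A_1\oplus A_2$ with
$F_{A_1}=G$ and $0\notin\sigma(A_2)$, which is (c).
\end{proof}

\subsection{What One Component Determines}

The small deviations of a component from a disk carry global information.

\begin{cor}\label{cor:determine}
Let $A$ be non-derogatory and unitarily irreducible.
\begin{enumerate}
\item[(i)] Let $B$ be a square matrix of any size. Suppose that
$\|(z-B)^{-1}\|=\|(z-A)^{-1}\|$ on a nonempty open set; this holds if
$\sigma_\epsilon(B){\restriction}_\lambda=\comp{\lambda}$ for one common
eigenvalue $\lambda$ and all small $\epsilon$. Then $F_A$ divides $F_B$. Hence
$\chi_A$ divides $\chi_B$, and $\sigma_\epsilon(A)\subseteq\sigma_\epsilon(B)$
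for all $\epsilon$, with equalities if the sizes agree.
\item[(ii)] Suppose also that $A$ has a simple eigenvalue. Then all but finitely
many $\epsilon>0$ have the following property: if
$\partial\sigma_\epsilon(A)\cap\partial\sigma_\delta(B)$ is infinite for some
matrix $B$ and some $\delta>0$, then $\chi_A$ divides $\chi_B$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) By the proof of Lemma~\ref{lem:radii}, the boundaries of the small
components $\comp{\lambda}$ fill a punctured neighborhood of $\lambda$. So equal
components give equal resolvent norms there. If the norms agree on an open set,
then the resultant of $F_A$ and $F_B$ with respect to $t$ vanishes on an open
piece of $\{w=\bar z\}$, hence identically. Thus $F_A$ and $F_B$ have a common
factor, and $F_A$ is irreducible by Theorem~\ref{thm:split}.

(ii) By Gauss's lemma $F_A$ is irreducible in $\C(t)[z,w]$. Over the algebraic
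closure of $\C(t)$, it is then a product of $\nu$ Galois conjugate irreducible
factors. We normalize each factor so that its leading coefficient in $w$ is
monic in $z$. These leading coefficients multiply to $\chi_A(z)$. They therefore
lie in $\C[z]$, and being conjugate, they are equal. So $\chi_A$ is a $\nu$th
power, and the simple eigenvalue forces $\nu=1$.

By the Bertini--Noether theorem \cite[Prop.~9.4.3]{FJ}, an absolutely
irreducible polynomial over $\C(t)$ stays irreducible for all but finitely many
values of $t$. If $\epsilon^2$ is not one of these values, then an infinite
intersection forces $F_A(z,w,\epsilon^2)$ to divide $F_B(z,w,\delta^2)$. Now
compare leading coefficients in $w$.
\end{proof}

\subsection{Two Jordan Blocks}

The next example shows that the hypotheses on geometric multiplicity in
Theorems~\ref{thm:main}, \ref{thm:split}, and \ref{thm:perfect} are needed. It
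also shows that at index three, unlike in Section~\ref{sec:small}, perfect disks
need not produce any orthogonal summand.

\begin{prop}\label{prop:derog}
There is a unitarily irreducible $A\in\C^{6\times6}$ with spectrum $\{0,2\}$,
and with Jordan blocks of sizes $3$ and $2$ at $0$, such that $F_A$ is reducible
and $\comp{0}$ is a perfect disk for all small $\epsilon$.
\end{prop}

\begin{proof}
Let
\[
B=\begin{pmatrix}0&1&0\\0&0&2\\0&0&0\end{pmatrix},\quad
B'=\begin{pmatrix}0&2&0\\0&0&1\\0&0&0\end{pmatrix},\quad
M=B\oplus B',\quad y=\frac{e_3+e_6}{\sqrt2},
\]
and put $A=M+2yy^*$. We have $M^*y=0$ and $A^*y=2y$. On the invariant subspace
$y^\perp$, the matrix $A$ agrees with $M$. There it has a two-dimensional
kernel, its cube is zero, and its square is not. This gives the Jordan
structure.

A direct expansion gives
\[
(z-A)^*(z-A)=(z-M)^*(z-M)+4(1-\re z)\,yy^*.
\]
Since $B'$ is unitarily similar to $B^T$, the smallest eigenvalue of
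$(z-M)^*(z-M)$ has multiplicity at least two. A positive semidefinite
perturbation of rank one leaves it unchanged. So $\|R(z)\|=\|(z-B)^{-1}\|$ for
$\re z\le1$. The latter norm depends only on $|z|$, because $B$ is unitarily
similar to every $e^{i\theta}B$. Hence the small components at $0$ are perfect
disks. Also $F_B$ divides $F_A$ by Corollary~\ref{cor:determine}(i), since $B$
is similar to a Jordan block.

Finally, let $L$ be a reducing subspace of $A$. As $2$ is a simple eigenvalue of
$A^*$, we may assume that $y\in L$, after replacing $L$ by $L^\perp$ if
necessary. Then $L$ reduces $M$, so it contains $M^*My=(4e_3+e_6)/\sqrt2$. Hence
$e_3,e_6\in L$, and applying $M$ shows that $L=\C^6$.
\end{proof}

\section{Bidiagonal and Nilpotent Matrices}\label{sec:bidiag}

Let $A$ be upper bidiagonal, with diagonal $a_1,\dots,a_N$ and superdiagonal
$b_1,\dots,b_{N-1}$. If all $a_i$ equal $\lambda$, then $A-\lambda$ is unitarily
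similar to each of its rotations, so it is round. In the remaining case, nothing
like Example~\ref{eg:one} can occur.

\begin{thm}\label{thm:bidiag}
Suppose that all $b_i$ are nonzero and that the $a_i$ are not all equal. Then
for every $\epsilon>0$, the boundary $\partial\sigma_\epsilon(A)$ meets every
circle in a finite set.
\end{thm}

\begin{proof}
For any matrix, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
F_A(z,w,t)=\sum_{k=0}^N(-t)^{N-k}\sum_{\Delta}\Delta(z)\bar\Delta(w),
\end{equation}
where $\Delta$ runs over the $k\times k$ minors of $z-A$. In the bidiagonal case
each minor has at most one nonzero term. Thus $F_A$ is a sum over the sets
$\mathcal M$ of diagonal and superdiagonal positions, no two of which share a
row or a column. The set $\mathcal M$ contributes $(-t)^{N-|\mathcal M|}$ times
the product of its weights. The weight of $(i,i)$ is $(z-a_i)(w-\bar a_i)$, and
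the weight of $(i,i+1)$ is $|b_i|^2$.

Suppose that the conclusion fails. After a translation, the circle is $|z|=r$.
Let $A_0$ be the principal submatrix on the indices with $a_i=0$. It is nonempty
by Lemma~\ref{lem:circle}, and it omits $\nu\ge1$ indices. When $w=r^2/z$, only
the sets $\mathcal M$ that contain every $(i,i)$ with $a_i\ne0$ contribute to
the coefficient of $z^\nu$. At $t=\epsilon^2$, this coefficient is
\[
F_{A_0}(r,r,\epsilon^2)\prod_{a_i\ne0}(-\bar a_i),
\]
and it vanishes by Lemma~\ref{lem:circle}. Since $A_0$ is round, $\epsilon$ is a
singular value of $z-A_0$ whenever $|z|=r$. At a point $z$ of
$\partial\sigma_\epsilon(A)$ on this circle we therefore have
\begin{equation}\label{eq:contra}
\|(z-A_0)^{-1}\|\ge1/\epsilon=\|R(z)\|.
\end{equation}

Let $V$ be the matrix of absolute values of the entries of $R(z)$, so that
\[
V_{ij}=\frac{|b_i\cdots b_{j-1}|}{|z-a_i|\cdots|z-a_j|}\qquad(i\le j).
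\]
The phases of $R(z)$ can be removed by diagonal unitary factors on the left and
right, so $\|V\|=\|R(z)\|$. Define $V_0$ in the same way from $A_0$, and pad it
with zeros. Each entry of $V_0$ is either zero or the corresponding entry of
$V$, and $V_0\ne V$. So $0\le V_0^TV_0\le V^TV$ entrywise, and the two matrices
differ. All entries of $V^TV$ are positive, because the first row of $V$ is. The
strict monotonicity of the Perron root now gives $\|V_0\|<\|V\|$, contradicting
\eqref{eq:contra}.
\end{proof}

One might expect the round summand in Theorem~\ref{thm:perfect} always to be
bidiagonal in some orthonormal basis. This is true only up to size three. To
state the result, note that a nilpotent matrix $A$ with a single Jordan block is
unitarily similar to exactly one strictly upper triangular matrix with positive
superdiagonal. Indeed, a unitary similarity between two such matrices preserves
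the kernels of their powers, so it is diagonal, and hence scalar. We write
$E_{ij}$ for the matrix units.

\begin{prop}\label{prop:round}
Let $A\in\C^{n\times n}$ be strictly upper triangular with positive
superdiagonal $b_1,\dots,b_{n-1}$, and let $B=\sum_ib_iE_{i,i+1}$.
\begin{enumerate}
\item[(i)] If $n\le3$, then $A$ is round if and only if $A=B$.
\item[(ii)] If $n\ge4$ and $b_i=b_{n-i}$ for all $i$, then
$A_\zeta=B+\zeta(E_{1,n-1}-E_{2,n})$ is round for every $\zeta\in\C$, and
$F_{A_\zeta}$ depends on $\zeta$ only through $|\zeta|$.
\item[(iii)] If $n=4$ and $A$ is round, then $A=B$ or $A$ is as in
\textup{(ii)}.
\end{enumerate}
\end{prop}

\begin{proof}
If $A$ is round, then \eqref{eq:trace} shows that $\Tr(A^jA^{*k})=0$ for
$j\ne k$. Since $A^{n-1}$ is a nonzero multiple of $E_{1n}$, we get $A_{1n}=0$
when $n\ge3$. This proves (i). For $n=4$, the pairs $(j,k)=(1,2)$ and $(2,3)$
give
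\[
b_1A_{13}+b_3A_{24}=0,\qquad b_3A_{13}+b_1A_{24}=0,
\]
and (iii) follows.

For (ii), let $|\omega|=1$. Conjugation by $\operatorname{diag}(\omega^j)$ takes
$A_\zeta$ to $\omega A_{\omega^{n-3}\zeta}$, so
\begin{equation}\label{eq:rot}
F_{A_\zeta}(\omega z,\bar\omega w,t)=F_{A_{\omega^{n-3}\zeta}}(z,w,t).
\end{equation}
Reflection in the antidiagonal preserves singular values and takes $z-A_\zeta$
to $z-A_{-\zeta}$. Choosing $\omega=e^{\pi i/(n-3)}$, we see that $2(n-3)$
divides $a-b$ for every monomial $z^aw^bt^c$ of $F_{A_\zeta}$.

We claim that also $|a-b|\le n-3$. By \eqref{eq:CB}, it suffices to show that
the exponents in any one minor of $z-A_\zeta$ differ by at most $n-3$. The
principal minors are powers of $z$. A non-principal minor of order at most $n-2$
has degree at most $n-3$. The remaining minors are, up to sign, the off-diagonal
entries of $\sum_{j=1}^{n-1}z^{n-1-j}A_\zeta^j$. Only the $(1,n)$ entry has a
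constant term, and this entry has no term in $z^{n-2}$. The claim follows.

Hence $a=b$, so $A_\zeta$ is round. The last assertion of (ii) now follows from
\eqref{eq:rot}.
\end{proof}

\noindent\textbf{Note:} Fortier Bourque and Ransford \cite{FBR} proved that,
outside an exceptional set, super-identical pseudospectra determine a matrix up
to boundedly many unitary similarity classes. The matrices $A_\zeta$ with
$|\zeta|=1$ have super-identical pseudospectra, and no two are unitarily
similar. So an exceptional set is needed in every dimension $n\ge4$.

\section{Bounded and Finite Rank Operators}\label{sec:op}

The proof of Theorem~\ref{thm:main} compares $\varphi_0$ near $\lambda$ with its
value at infinity. For an operator, the rest of the spectrum may separate these
two points.

\begin{thm}\label{thm:op}
Let $A$ be a bounded operator on a Hilbert space. Let $\lambda$ be an isolated
point of $\sigma(A)$ with $\dim\ker(\lambda-A)=1$, whose spectral projection $P$
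has finite rank $n$ and is not orthogonal.
\begin{enumerate}
\item[(i)] Suppose that a punctured neighborhood of $\lambda$ lies in the
unbounded component of $\C\setminus\sigma(A)$, as it does when $A$ is compact.
Then there are an integer $k\ge1$ and a constant $c>0$ such that
\[
\rmax/\rmin=1+(c+o(1))\,\epsilon^{k/n}\qquad(\epsilon\to0).
\]
\item[(ii)] If $A$ has finite rank $d$, then $k\le d+n-1$. This value is
attained for all $d\ge n$.
\item[(iii)] Without the hypothesis in \textup{(i)}, $\comp{\lambda}$ can be a
perfect disk for every $\epsilon>0$, for any $n$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose that $c_{ab}=0$ for all $a\ne b$. By \eqref{eq:rows}, $\varphi_0$
equals the constant $\|P\|_F^2$ near $\lambda$, and hence on the whole unbounded
component of the resolvent set. Since $\varphi_0(\infty)=n$, this contradicts
\eqref{eq:proj}. So we may apply Lemma~\ref{lem:radii} in the least degree
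$k=a+b$ in which some $c_{ab}$ with $a\ne b$ is nonzero.

(ii) The operator $A$ has a minimal polynomial, of degree $n+m\le d+1$, and
$m\ge1$ because $P\ne I$. The proof of \eqref{eq:main} applies without change
and gives $k\le2n+m-2\le d+n-1$. For equality, take the matrix
\eqref{eq:extremal} with $m=d-n+1$ and subtract the identity. The result has
rank $d$, and we may add a zero summand of any dimension without changing the
small components around $\lambda=-1$.

(iii) In \eqref{eq:extremal}, replace $U$ by the bilateral shift on
$\ell^2(\mathbb Z)$. The spectrum then consists of $0$ and the unit circle, and
$\|P\|_F^2=n+\beta^2$. The diagonal conjugation used there now takes $A$ to
$\omega A$ for every $|\omega|=1$. So $\comp{0}$ is rotation invariant, and it
is therefore a disk.
\end{proof}

\begin{openqs}
We do not know the best bound in Theorem~\ref{thm:perfect}(a). One perfect disk
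suffices when $n=1$. Two suffice when $n=2$, provided that they contain no other
eigenvalue. Is there a bound that depends only on $n$?

Theorem~\ref{thm:perfect} reduces the study of perfect disks at a single Jordan
block to round nilpotent matrices. We have listed these only for $n\le4$, and a
description for larger $n$ remains to be found.

Finally, for which Jordan structures at $\lambda$ do perfect disks for all small
$\epsilon$ force an orthogonal summand with spectrum $\{\lambda\}$? We have
shown that they do for one block of any size, and for any number of blocks of
size at most two, but not for blocks of sizes three and two.
\end{openqs}

\end{document}
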